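# The price of tuning the temperature in aggregation with exponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the choice of temperature for exponential weights on $M$ functions, in bounded regression with squared loss. The benchmark is the excess risk of the best temperature at the training size used by cross-validation. With $n$ observations and a fixed number of folds, modified cross-validation over all temperatures matches it up to any fixed factor larger than one and a residue of order $\min\{\log M,\log\log(Mn),n\}/n$. For $M\ge4$ and large $n$, no procedure has a residue of smaller order, whatever its fixed leading constant. For temperatures above a fixed $A\in(0,1]$, where Lecué and Mitchell gave the residue $\log^2n/n$, the optimal order is $\min\{\log M,\log\log(Mn),\log n\}/n$, and it can be reached with leading constant one.

**AMS subject classifications:** Primary 62G08; secondary 62C20.

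**Keywords and phrases:** Adaptation, aggregation, cross-validation, exponential weights, lower bounds.

## 1. Introduction

In this paper, we determine how much accuracy is lost when the temperature of exponential weights has to be learned from the data. For a dictionary of $M$ functions, low temperatures are suboptimal [10], while a large constant temperature competes in expectation with the best function at the optimal rate $\log M/n$ [7]. For a given distribution, however, the best temperature can do much better than every function of the dictionary. Lecué and Mitchell [11, Section 4.2] proposed to select it by a modified cross-validation. For temperatures above a fixed $A>0$ and a fixed number of folds, they gave an oracle inequality with residue of order $\log^2n/n$.

Feng and Simon [5] later treated general estimators that are Lipschitz in their tuning parameters. Their bounds, like those obtained from a fine grid, give a residue of order $\log n/n$ at best, and they diverge as $A\to0$. The temperature rules of Catoni [2] and Grünwald [6] come with guarantees expressed through risk bounds, rather than through the risk of the best temperature. Online, the best learning rate can be matched up to a polylogarithmic multiplicative factor [9]. Asymptotic results for power posteriors appear in [13, 14]. The closest sharp result that we know concerns another family: ordered linear smoothers in Gaussian noise can be tuned at cost $O(1/n)$, as shown by Bellec and Yang [1] following Kneip [8]. We know of no previous sublogarithmic upper bound for the problem of [11], and of no lower bound growing faster than $1/n$. We prove matching bounds in the following framework.

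Let $(X,Y)$ have law $P$ on $\mathcal X\times[-1,1]$. Write $f^*(x)=\mathbb E[Y|X=x]$, $\xi=Y-f^*(X)$, and $\|\cdot\|$ for the norm of $L_2(P)$. The risk and excess risk are
$$R(f)=\mathbb E(Y-f(X))^2,\qquad \mathcal E(f)=R(f)-R(f^*)=\|f-f^*\|^2 .$$
Given $f_1,\dots,f_M$ and an i.i.d. sample of size $N$ with empirical risk $R_N$, the aggregate with exponential weights is
$$\tilde f_T^{(N)}=\frac{\sum_j e^{-NR_N(f_j)/T}f_j}{\sum_j e^{-NR_N(f_j)/T}},$$
extended by continuity to $T\in[0,\infty]$. For a cutoff $A\in[0,1]$ and a training size $n_V\le n$, we look for procedures $\bar f$, based on $n$ observations, such that
$$\mathbb E\,\mathcal E(\bar f)\le L\inf_{T\ge A}\mathbb E\,\mathcal E(\tilde f_T^{(n_V)})+r(n,M,A).\tag{1.1}$$
The results involve the two quantities
$$\ell=\min\{\log M,\ \log\log(Mn),\ \log(n/A),\ n\},\qquad
\ell_0=\min\{\log\log(8M),\ \log(n/A),\ n\},$$
where $\log(n/0)=\infty$.

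Fix the number of folds and $L>1$, and let the dictionary be bounded by one. For $M\ge4$ and large $n$, the smallest possible residue in (1.1) is of order $\ell/n$, and the procedure of [11] attains it. This includes $A=0$. When $M$ is a power of $n$, the price of tuning is therefore $\log\log n/n$. The inequality displayed in [11, Section 4.2] is written with $R$ in place of $\mathcal E$. For that weaker form the optimal order is $\ell_0/n$, once $n$ and $M$ are large.

Section 2 describes the procedures, three lemmas on the curve $T\mapsto\tilde f_T$, and the resulting oracle inequalities. Section 3 gives the lower bounds. Section 4 contains the proofs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Procedures and oracle inequalities

### 2.1. Cross-validation procedures

Let $V\ge2$ divide $n$, and put $n_C=n/V$ and $n_V=n-n_C$. Split the sample into blocks $B_1,\dots,B_V$ of size $n_C$. Denote by $D_k$ the complement of $B_k$ and by $R_{B_k}$ the empirical risk on $B_k$. Let $\hat T$ be the largest minimizer over $[A,\infty]$ of
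$$T\longmapsto\frac1V\sum_{k=1}^VR_{B_k}\big(\tilde f_T(D_k)\big).$$
The modified cross-validation procedure of [11] and its averaged version are
$$\bar f_{mCV}=\tilde f_{\hat T}(D_V),\qquad \bar f_{amCV}=\frac1V\sum_{k=1}^V\tilde f_{\hat T}(D_k).$$

### 2.2. Assumptions

We use a single assumption.

**(B)** *$M\ge2$, $|Y|\le1$, and $\|f_j\|_\infty\le1$ for all $j$.*

The noise may depend on $X$ and may vanish. The dictionary is a list, so repetitions are allowed. They can always be removed by making the functions differ at an added point of probability zero. The upper bounds below remain valid if $M$ is only an upper bound on the size of the dictionary.

### 2.3. The length of the temperature path

Fix a training sample of size $N$ and put $\beta=N/T$. Define
$$e_j=R_N(f_j)-\min_kR_N(f_k)\in[0,4],\quad S(\beta)=\sum_je^{-\beta e_j},\quad w_j(\beta)=\frac{e^{-\beta e_j}}{S(\beta)},\quad g_\beta=\sum_jw_j(\beta)f_j .$$
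Thus $g_\beta=\tilde f_T^{(N)}$ and $1\le S\le M$. The *length* of a set $I\subset[0,\infty]$ for a seminorm $|\cdot|$ is the supremum of $\sum_i|g_{\beta_i}-g_{\beta_{i-1}}|$ over finite increasing sequences in $I$. The set $I$ need not be an interval.

**Lemma 2.1.** *Under (B), the length of $[0,\bar\beta]$ for $\|\cdot\|_\infty$ is at most $2\min\{\log M,4\bar\beta\}$.*

This alone would leave a factor $\log n$, since a curve of length one can visit many separated points in a ball of radius about $n^{-1/2}$. The next lemma limits the length spent inside a small ball.

**Lemma 2.2.** *Assume (B). Let $\mu$ be a measure on $\mathcal X$ of mass at most one, $\|u\|_\infty\le1$, $0<r\le2$ and $\bar\beta\in[1,\infty]$. The length for $L_2(\mu)$ of $\{\beta\le\bar\beta:\|g_\beta-u\|_{L_2(\mu)}\le r\}$ is at most*
$$Cr\min\{M,\ \log(2\bar\beta)\log(3M/r)\}.$$

For $\bar\beta=\infty$ only the factor $M$ survives. To improve it, we use the fact that the $e_j$ are empirical risks. At very low temperatures the path moves among functions whose empirical risks are almost tied, and noise tends to break such ties. The relevant seminorm is
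$$\|h\|_\xi=\big(\mathbb E\,\xi^2h(X)^2\big)^{1/2}.$$
It satisfies $\|h\|_\xi\le\|h\|$, because $\sigma^2(x):=\mathbb E[\xi^2|X=x]\le1$.

**Lemma 2.3.** *Under (B), there is a function $U\ge0$ of the training sample with the following properties.*

1. *For all $t\ge1$, $\mathbb P(U>t)\le C(\log M)/t$.*
2. *For all $r\in[N^{-1/2},2]$, the length for $\|\cdot\|_\xi$ of $\{\beta\in[0,\infty]:\|g_\beta-f^*\|_\xi\le r\}$ is at most $Cr(1+U)\log^2(3MN)$.*

### 2.4. Oracle inequalities for mCV and amCV

Together with a maximal inequality for shifted empirical processes, these lemmas yield the main upper bound.

**Theorem 2.4.** *Assume (B), and let $A\in[0,1]$ and $0<a\le1$. Both $\bar f=\bar f_{mCV}$ and $\bar f=\bar f_{amCV}$ satisfy*
$$\mathbb E\,\mathcal E(\bar f)\le(1+a)\inf_{T\ge A}\mathbb E\,\mathcal E(\tilde f_T^{(n_V)})+\frac{C\ell}{a\,n_C},\tag{2.1}$$
$$\mathbb E R(\bar f)\le(1+a)\inf_{T\ge A}\mathbb E R(\tilde f_T^{(n_V)})+\frac{C\ell_0}{a\,n_C}.\tag{2.2}$$

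The theorem does not follow from a grid argument, and it fails if the selected temperature is reused on the full sample.

**Example 2.5.** Take $f_1\equiv1$, $f_2\equiv-1$ and $Y\equiv y\in[1/4,1/2]$. Then $\tilde f_T^{(N)}=\tanh(2Ny/T)$, which has zero risk at $T_y=2Ny/\operatorname{artanh}y$.

The ratio $T_y/N$ sweeps out an interval as $y$ varies. Any fixed grid of $G$ temperatures therefore has excess risk at least $c/G^2$ for some $y$. Adding the usual selection cost $\log G/n$ gives at least order $\log n/n$.

Cross-validation selects $T_y$ with $N=n_V$. Retraining at this temperature gives $\tanh\big(\frac V{V-1}\operatorname{artanh}y\big)$, whose excess risk is positive and independent of $n$.

The example also shows that the Lipschitz constant of $1/T\mapsto\tilde f_T^{(N)}$ can be of order $N$. This dependence is not displayed in [11, Section 4.2], and we do not use that estimate.

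### 2.5. Aggregation with multiple splits

To obtain leading constant one, we use $Q$-aggregation [4, 12] within the multiple-split scheme of [11]. For each $k$, let $\rho_k$ minimize
$$R_{B_k}\Big(\int\tilde f_T(D_k)\,d\rho(T)\Big)+\int R_{B_k}\big(\tilde f_T(D_k)\big)\,d\rho(T)$$
over probability measures on the compact set $[A,\infty]$. Put $\bar f_Q=V^{-1}\sum_k\int\tilde f_T(D_k)\,d\rho_k(T)$.

**Theorem 2.6.** *Assume (B) and $1/(Mn)\le A\le1$. Then*
$$\mathbb E\,\mathcal E(\bar f_Q)\le\mathbb E\min_{T\ge A}\mathcal E(\tilde f_T^{(n_V)})+\frac{C\ell}{n_C}.$$

## 3. Lower bounds

We start from a standard hard estimation problem, and build a dictionary whose temperature path passes close to each of its regression functions.

Let $1\le d\le n$, $K=2^d$ and $\mathcal X=\{0,1,\dots,d\}$. Let $t_1,\dots,t_K$ be all the functions with $t(0)=0$ and $|t(x)|=\varepsilon$ for $x\ne0$. Under $P_k$, each nonzero point has probability $p/d$, and $Y=0$ when $X=0$. We consider two families.

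**Noisy family:** $p=1/2$ and $\varepsilon^2=d/(16n)$. When $X\neq0$, $Y\in\{-1,1\}$ has conditional mean $t_k(X)$.

**Noiseless family:** $p=d/(2n)$, $\varepsilon=1/4$ and $Y=t_k(X)$.

In both families $f^*=t_k$ under $P_k$, and $p\varepsilon^2=d/(32n)$. Below, $n_0$ is a sufficiently large absolute constant, which we have not tried to optimize.

**Lemma 3.1.** *Let $n\ge n_0$, $n/2\le N\le n$ and $A\in[0,1]$. Suppose that one of the following holds:*

1. *the family is noisy and $K\le\min\{M/2,\sqrt{\log n}/13\}$;*
2. *the family is noiseless and $K\le\min\{\sqrt{\log M}/3,\,n^{1/25}\}$;*
3. *the family is noiseless and $K^2\log n\le\min\{\log M,\,n/(64A)\}$.*

*Then there are a dictionary of at most $M$ functions bounded by one and temperatures $T_1,\dots,T_K\ge A$ such that $\mathbb E_k\mathcal E(\tilde f_{T_k}^{(N)})\le n^{-3/2}$ for all $k$. In the first two cases, all the $T_k$ are within a factor two of each other.*

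Assouad's argument then gives a bound for every procedure.

**Theorem 3.2.** *Let $n\ge n_0$, $n/2\le N\le n$ and $A\in[0,1]$.*

1. *If $M\ge4$, there are a dictionary of at most $M$ functions and laws $P_1,\dots,P_K$ satisfying (B) such that*
$$\max_k\inf_{T\ge A}\mathbb E_k\mathcal E(\tilde f_T^{(N)})\le n^{-3/2}\qquad\text{and}\qquad\inf_{\bar f}\max_k\mathbb E_k\mathcal E(\bar f)\ge\frac{c\,\ell}n .$$
*The second infimum is over all estimators based on $n$ observations.*
2. *If $M\ge n_0$, the same holds with $\ell_0$ in place of $\ell$ and with noiseless laws, for which $R=\mathcal E$.*

Comparing this with Theorems 2.4 and 2.6 gives the order of the residue.

**Corollary 3.3.** *Fix $V\ge2$ and $L>1$. Let $M\ge4$ and $A\in[0,1]$, and let $n$ be a multiple of $V$ that is large enough in terms of $L$. Consider the smallest residue for which some procedure satisfies (1.1) for all laws and all dictionaries of at most $M$ functions obeying (B). It lies between $c\,\ell/n$ and $C_{V,L}\,\ell/n$. The same is true for $L=1$ if $A\ge1/(Mn)$.*

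**Remark 3.4.** A term $\log\log n$ often comes from searching over $\log n$ dyadic scales. By Lemma 3.1, here it persists when the temperature is known within a factor two. It is caused by noise: for noiseless laws, (2.2) gives a residue of order at most $\log\log(8M)/n_C$.

**Remark 3.5.** The upper and lower bounds differ by a factor $V$, so we claim optimality only for a fixed number of folds. We do not know whether Theorem 2.6 extends to $A=0$.

## 4. Proofs

In the proofs of the upper bounds we write $N=n_V$ and $m=n_C$, so that $N\ge m$. We denote empirical measures by $P_N$ and $P_m$.

### 4.1. Preliminaries on empirical processes

Suppose that $K$ functions satisfy $\|\Psi_i\|_\infty\le\alpha$ and $\|\Psi_i\|\le v$. Bernstein's inequality and a union bound give (see [17, Lemmas 2.2.9 and 2.2.10])
$$\Big(\mathbb E\max_i|(P-P_m)\Psi_i|^3\Big)^{1/3}\le C\Big(v\sqrt{\frac{\log(2K)}m}+\frac{\alpha\log(2K)}m\Big).\tag{4.1}$$
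The next lemma is a standard chaining and peeling bound, in the spirit of [11, Lemmas 3.2 and 3.4]. Put $|\Psi|_r=\|\Psi\|_\infty+\|\Psi\|/r$.

**Lemma 4.1.** *Let $(\Psi_t)$ be a family of functions, $s(t)\in[0,2]$, $b>0$ and $\Lambda\ge e$. Suppose that for every $r\in[m^{-1/2},2]$ the set $\{\Psi_t:s(t)\le r\}$ lies in $\{|\Psi|_r\le b\}$. Suppose also that, for every $\epsilon\in(0,1]$, it contains a $b\epsilon$-net for $|\cdot|_r$ with at most $(\Lambda/\epsilon)^2$ elements. Then, for $0<a\le1$,*
$$\mathbb E\sup_t\big[(P-P_m)\Psi_t-a\,s(t)^2\big]\le\frac{C_b\log\Lambda}{am}.$$

*Proof.* The hypothesis extends to $r>2$, since the set stays the same and the norm decreases. Let $\delta=(\log\Lambda)/m$ and $W_r=\sup_{s(t)\le r}|(P-P_m)\Psi_t|$, with $W_r=0$ if the set is empty.

Chain from $0$ through nets of radii $b2^{-k}$, $k\ge0$. Step $k$ involves at most $(2^k\Lambda)^4$ increments, each with $|\cdot|_r\le3b2^{-k}$. By (4.1), for $r\ge\sqrt\delta$,
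$$(\mathbb EW_r^3)^{1/3}\le C_b\sum_{k\ge0}2^{-k}\big(r\sqrt{(k+1)\delta}+(k+1)\delta\big)\le C_br\sqrt\delta .$$
With $r_k=2^k\sqrt\delta/a$, the supremum in the statement is at most
$$W_{r_0}+\sum_{k\ge1}(W_{r_k}-ar_{k-1}^2)_+ .$$
Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$, the term of index $k$ has expectation at most $C_b2^{-k}\delta/a$. □

We obtain nets from lengths. If a part of the path has length at most $\lambda$, then any of its subsets with mutual distances larger than $\epsilon$ has at most $1+\lambda/\epsilon$ elements, as one sees by ordering them. That part therefore contains an $\epsilon$-net of at most this size.

### 4.2. Proof of Lemma 2.1

We measure progress by $\log S$, as is done for cooling schedules [15]. For $\beta<\beta'$ we have $w_j(\beta)\ge w_j(\beta')S(\beta')/S(\beta)$, because $e_j\ge0$. Hence
$$\sum_j|w_j(\beta')-w_j(\beta)|\le2\Big(1-\frac{S(\beta')}{S(\beta)}\Big)\le2\log\frac{S(\beta)}{S(\beta')}.\tag{4.2}$$
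The right-hand side telescopes. Finally, $S(0)=M$ and $S(\bar\beta)\ge\max\{1,Me^{-4\bar\beta}\}$. □

### 4.3. Proof of Lemma 2.2

We use the relation between the length of a spherical curve and the zeros of a Gaussian function, for which see Edelman and Kostlan [18].

Let $(\gamma_j)$ be a centered Gaussian vector with covariances $\langle f_j-u,f_k-u\rangle_\mu+r^2$. Set
$$\Phi(z)=\sum_j\gamma_je^{-ze_j},\qquad\varphi(\beta)=\Phi(\beta)/S(\beta),\qquad h_\beta=g_\beta-u .$$
The covariance of $\varphi(\beta)$ and $\varphi(\beta')$ is the inner product of $(h_\beta,r)$ and $(h_{\beta'},r)$ in $L_2(\mu)\oplus\mathbb R$. If $\theta$ is the angle between these vectors, then $\mathbb P(\varphi(\beta)\varphi(\beta')<0)=\theta/\pi$.

Suppose that $h_\beta$ and $h_{\beta'}$ have norm at most $r$. The triangle spanned by the two vectors then has area at most $r^2\theta$. It has base $\|h_\beta-h_{\beta'}\|_{L_2(\mu)}$ and height at least $r$. Therefore $\|g_\beta-g_{\beta'}\|_{L_2(\mu)}\le2r\theta$. Summing along an increasing sequence shows that the length is at most $2\pi r\,\mathbb EZ$, where $Z$ counts the real zeros of $\Phi$ in $[0,\bar\beta]$.

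Almost surely $\Phi$ is not identically zero, so Rolle's theorem gives $Z\le M-1$.

For the second bound, let $\bar\beta<\infty$. By Jensen's formula, the number of zeros in $|z-z_0|\le s/2$ is at most
$$\log_2\Big(\max_{|z-z_0|=s}|\Phi(z)|\Big/|\Phi(z_0)|\Big).$$
Take $(z_0,s)=(0,2)$ and $(z_0,s)=(2^k,2^k)$ for $1\le k\le\lceil\log_2\bar\beta\rceil$. The inner discs cover $[0,\bar\beta]$, and there are at most $C\log(2\bar\beta)$ of them.

On the outer circles $\operatorname{Re}z\ge-2$, so $|\Phi(z)|\le e^8\sum_j|\gamma_j|$. Since $\operatorname{Var}\gamma_j\le8$, we have $\mathbb E\log\sum_j|\gamma_j|\le\log(3M)$. Also $|\Phi(z_0)|\ge|\varphi(z_0)|$, and $\varphi(z_0)$ is centered Gaussian with variance at least $r^2$. Hence $\mathbb E\log(1/|\Phi(z_0)|)\le\log(1/r)+C$. Each inner disc thus contains at most $C\log(3M/r)$ zeros on average. □

### 4.4. Proof of Lemma 2.3

Put
$$J=\{j:e_j\le N^{-2}\},\quad\Delta=\max_{j,k\in J}\|f_j-f_k\|_\xi,\quad U=\sqrt N\,\Delta\,\mathbf 1\Big\{\max_{j\in J}\|f_j-f^*\|_\xi\le3\Delta\Big\}.$$

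**The tail of $U$.** Caponnetto and Rakhlin [3] showed that almost minimizers of the empirical risk over a Donsker class have vanishing diameter. We need a localized, finite-sample statement of this kind.

Fix $s>0$ such that $H=\{j:\|f_j-f^*\|_\xi\le s\}$ is nonempty. Define $J_H$ and $\Delta_H$ as $J$ and $\Delta$, but for the deterministic subdictionary $H$. Let $j,k\in J_H$ be data-dependent indices attaining $\Delta_H$, and let
$$F=\min_{l\in H}\sum_{i=1}^N\big(f_l(X_i)^2-2Y_if_l(X_i)\big).$$
Both $j$ and $k$ attain this minimum up to $1/N$.

Replace $Y_i$ by a fresh draw $Y_i'$ from its conditional law given $X_i$. Call the new minimum $F_i$ and put $\tau_i=Y_i'-Y_i$. Using the better of $j$ and $k$ after the replacement gives
$$F_i\le F+\frac1N-\tau_i(f_j+f_k)(X_i)-|\tau_i|\,|f_j-f_k|(X_i).$$
We have $\mathbb EF_i=\mathbb EF$. Given the original sample, $\tau_i$ has mean $-\xi_i$. Moreover $|\tau_i|\ge\tau_i^2/2$, so the conditional mean of $|\tau_i|$ is at least $\sigma^2(X_i)/2$. Similarly $|f_j-f_k|\ge(f_j-f_k)^2/2$.

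Let $q_{jk}=\sigma^2(f_j-f_k)^2\in[0,4]$. Take expectations, average over $i$, and use $\mathbb E\,\xi f^*(X)=0$ and (4.1):
$$\frac14\mathbb EP_Nq_{jk}\le\frac1N+2\,\mathbb E\max_{l\in H}\big|P_N\xi(f_l-f^*)\big|\le C\Big(s\sqrt{\frac{\log M}N}+\frac{\log M}N\Big).$$
A fixed function $q$ with values in $[0,4]$ satisfies $Pe^{-q/4}\le1-Pq/8$, so $\mathbb E\exp(N(Pq-2P_Nq)/8)\le1$. The expected maximum of $Pq-2P_Nq$ over the $M^2$ possible pairs is therefore at most $16(\log M)/N$. Since $\Delta_H^2=Pq_{jk}$,
$$\mathbb E\Delta_H^2\le C\Big(s\sqrt{\frac{\log M}N}+\frac{\log M}N\Big).\tag{4.3}$$

Now let $t\ge1$ and $s=6t/\sqrt N$. On the event $\{t<U\le2t\}$ we have $J\subset H$. As $J$ contains a global empirical minimizer, it follows that $J_H=J$ and $N\Delta_H^2>t^2$. By Markov's inequality and (4.3), this event has probability at most $C(\log M)/t$. If $H$ is empty, so is the event. Summing over $t,2t,4t,\dots$ proves the first claim.

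**The length.** Let $I$ be the set in the statement and $\beta_0=N^2\log(3MN)$. Apply Lemma 2.2 with $d\mu=\sigma^2dP^X$ and $u=f^*$. It bounds the length of $I\cap[0,\beta_0]$ by $Cr\log^2(3MN)$. The one step that crosses $\beta_0$ costs at most $2r$.

For $\beta\ge\beta_0$, the total weight outside $J$ is at most $1/(3N)$. Let $\bar e=\sum_lw_le_l$. Jensen's inequality gives $e^{\beta\bar e}\le M/S(\beta)\le M$, so $\bar e\le N^{-2}$. Since $w_l'=w_l(\bar e-e_l)$, every weight outside $J$ decreases on $[\beta_0,\infty]$.

For any $j\in J$ we can write $g_\beta-g_{\beta'}=\sum_l(w_l(\beta)-w_l(\beta'))(f_l-f_j)$. Use (4.2) for $l\in J$ and monotonicity for $l\notin J$. The length of $[\beta_0,\infty]$ for $\|\cdot\|_\xi$ is then at most
$$2\Delta\log M+\frac2{3N}\le2\Delta\log M+r .$$
This part matters only if $I$ contains some $\beta\ge\beta_0$. In that case every $j\in J$ satisfies
$$\|f_j-f^*\|_\xi\le\|f_j-g_\beta\|_\xi+r\le\Delta+2r.$$
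So either $\Delta\le r$, or the indicator in $U$ equals one and $\Delta=U/\sqrt N\le Ur$. In both cases $\Delta\le(1+U)r$, which proves the second claim. □

### 4.5. Proof of Theorem 2.4

The first step is the reduction of [11, Lemma 3.1]. Let $Q_g=(Y-g(X))^2-\xi^2$ and $\bar\beta=N/A$. Permuting the blocks changes neither $\hat T$ nor the law of the sample. Thus $V^{-1}\sum_k\mathbb E\,\mathcal E(\tilde f_{\hat T}(D_k))$ equals $\mathbb E\,\mathcal E(\bar f_{mCV})$, and by convexity it bounds $\mathbb E\,\mathcal E(\bar f_{amCV})$.

Add and subtract $1+a$ times the cross-validated mean of $Q$ at $\hat T$. This mean is at most its value at any fixed $T$, whose expectation is $\mathbb E\,\mathcal E(\tilde f_T^{(N)})$. Therefore
$$\mathbb E\,\mathcal E(\bar f)\le(1+a)\inf_{T\ge A}\mathbb E\,\mathcal E(\tilde f_T^{(N)})+(1+a)\,\mathbb E\sup_{\beta\le\bar\beta}\Big[(P-P_m)Q_{g_\beta}-\frac a{1+a}PQ_{g_\beta}\Big],\tag{4.4}$$
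where $P_m$ is independent of the training sample.

Condition on the training sample and put $s(\beta)=\|g_\beta-f^*\|$. Let $g$ and $g'$ be bounded by one and within distance $r$ of $f^*$. Then
$$Q_g-Q_{g'}=(g-g')(g+g'-2Y)=(g-g')(g+g'-2f^*)-2\xi(g-g').$$
The first expression controls the supremum norm and the second controls the $L_2$ norm. This gives
$$|Q_g-Q_{g'}|_r\le6\big(\|g-g'\|_\infty+\|g-g'\|_\xi/r\big).$$
Taking $g'=f^*$ shows that $|Q_g|_r\le18$.

Let $r\in[m^{-1/2},2]$. The length of $\{\beta\le\bar\beta:s(\beta)\le r\}$ for $\|\cdot\|_\infty+\|\cdot\|_\xi/r$ is at most
$$\lambda=C\min\{M,\ (1+U)\log^2(3MN),\ \bar\beta\sqrt m\}.$$
Indeed, Lemma 2.1 handles the supremum norm. For the second seminorm, the three bounds come from Lemma 2.2, Lemma 2.3, and Lemma 2.1 with $\|\cdot\|_\xi\le\|\cdot\|_\infty$, respectively.

Lemma 4.1 now applies with $b=18$ and $\Lambda=e+\lambda$. The last term of (4.4) is at most $C\,\mathbb E\log\Lambda/(am)$. By Lemma 2.3,
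$$\mathbb E\log(1+U)=\int_0^\infty\frac{\mathbb P(U>t)}{1+t}\,dt\le C+\log\log(3M).$$
Hence $\mathbb E\log\Lambda\le C\min\{\log M,\log\log(Mn),\log(n/A)\}$. The remaining case $\ell=n$ follows from $\mathcal E\le4$. This proves (2.1).

For (2.2), repeat the argument with $Q_g=(Y-g(X))^2$ and $s(\beta)^2=R(g_\beta)$. If $R(g),R(g')\le r^2$, then $|Q_g|_r\le6$ and $|Q_g-Q_{g'}|_r\le6\|g-g'\|_\infty$. Lemma 2.1 alone allows $\Lambda=e+2\min\{\log M,4\bar\beta\}$. The case $\ell_0=n$ follows from $R\le4$. □

### 4.6. Proof of Theorem 2.6

By convexity it suffices to treat one split, conditionally on its training sample. Let $g^\circ$ minimize $R$ on $\{g_\beta:\beta\le\bar\beta\}$, where $\bar\beta=N/A$. Put $h_\beta=g_\beta-g^\circ$ and $\zeta=Y-g^\circ(X)$. Let $\rho$ be the selected measure, viewed as a measure in $\beta$, and let $\bar h=\int h_\beta\,d\rho$.

Mix $\rho$ with the point mass at $g^\circ$, with weights $t$ and $1-t$. Up to a constant, the criterion becomes
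$$P_m\Big[t^2\bar h^2-4t\zeta\bar h+t\int h_\beta^2\,d\rho\Big].$$
Its derivative at $t=1$ is nonpositive. Equivalently, $\iint P_m\Psi_{\beta\beta'}\,d\rho\,d\rho\le0$, where
$$\Psi_{\beta\beta'}=h_\beta h_{\beta'}-\zeta(h_\beta+h_{\beta'})+\tfrac14(h_\beta^2+h_{\beta'}^2).$$
With $s(\beta,\beta')=\max\{\|h_\beta\|,\|h_{\beta'}\|\}$, we obtain
$$R(g^\circ+\bar h)-R(g^\circ)=P[\bar h^2-2\zeta\bar h]\le\sup_{\beta,\beta'\le\bar\beta}\big[(P-P_m)\Psi_{\beta\beta'}-\tfrac14s(\beta,\beta')^2\big].$$

Pointwise, $\Psi$ is $5$-Lipschitz in each of $h_\beta$ and $h_{\beta'}$, and it vanishes when both do. Thus $|\Psi|_r\le30$ when $s\le r$, and pairs from an $\epsilon$-net of $\{h_\beta:\|h_\beta\|\le r\}$ for $|\cdot|_r$ give a $10\epsilon$-net for the functions $\Psi$.

Apply Lemmas 2.1 and 2.2 with $\mu=P^X$ and $u=g^\circ$. They show that Lemma 4.1 holds with $b=30$ and
$$\Lambda=e+C\min\{M,\ \log(2\bar\beta)\log(3M\sqrt m),\ \bar\beta\sqrt m\}.$$
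Since $\bar\beta\le Mn^2$, this gives the result. The case $\ell=n$ is again trivial. □

### 4.7. Proof of Lemma 3.1

**Cases 1 and 2.** Let $G$ be the $K\times K$ matrix with entries $G_{kj}=8^{-(j-k)^2}$. Its diagonal entries equal one, and its off-diagonal row sums are at most $2/7$. In the operator norm on $\ell_\infty^K$, therefore, $\|G\|\le9/7$ and $\|G^{-1}\|\le7/5$.

Choose multiplicities $\nu_j=1$ in Case 1 and $\nu_j=8^{3K^2-j^2-2Kj}$ in Case 2. Put $v_j=\nu_j8^{j^2+2Kj}$ and
$$W_{kj}=\frac{\nu_j8^{2(K+k)j}}{\sum_l\nu_l8^{2(K+k)l}}=\frac{G_{kj}v_j}{(Gv)_k}.$$
Then $W^{-1}=\operatorname{diag}(v)^{-1}G^{-1}\operatorname{diag}(Gv)$ has norm at most $2\max v/\min v$. This is at most $\Gamma$, where $\Gamma=8^{3K^2}$ in Case 1 and $\Gamma=2$ in Case 2. In both cases $K,\Gamma\le n^{1/25}$.

Define $u_j=\sum_k(W^{-1})_{jk}t_k$. Then
$$\sum_jW_{kj}u_j=t_k,\qquad\|u_j\|_\infty\le\Gamma\varepsilon\le1 .$$
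Level $j$ of the dictionary consists of two functions, each repeated $\nu_j$ times. Both equal $u_j$ away from $0$, and their values at $0$ are $\pm\sqrt{1-j/K}$. The dictionary has size $2K\le M$ in Case 1, and size at most $8^{3K^2}\le M$ in Case 2.

Let $\hat p$ be the fraction of training inputs different from $0$. The two functions of level $j$ have the same empirical risk, so every aggregate vanishes at $0$. That common risk is
$$P_NY^2+(1-p)(1-j/K)+\eta_j,\qquad|\eta_j|\le|\hat p-p|+3\Gamma\varepsilon\hat p .$$
In particular,
$$\mathbb E_k\max_j\eta_j^2\le\frac1n+18\Gamma^2p\varepsilon^2\le\frac{2\Gamma^2d}n .$$

Take $\beta_k=2K(K+k)(\log8)/(1-p)\le17K^2$ and $T_k=N/\beta_k$. These temperatures are at least $1$, and they are within a factor two of each other.

If all $\eta_j$ were zero, the weight of level $j$ at temperature $T_k$ would be exactly $W_{kj}$. The map $x\mapsto(e^{x_j}/\sum_le^{x_l})_j$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at weights $w$ its derivative in direction $y$ has $\ell_1$ norm $\sum_jw_j|y_j-\sum_lw_ly_l|\le\|y\|_\infty$. Consequently
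$$\|\tilde f_{T_k}^{(N)}-t_k\|_\infty\le\Gamma\varepsilon\beta_k\max_j|\eta_j| .$$
The error vanishes at $0$. Using $d\le K$, we conclude that
$$\mathbb E_k\mathcal E(\tilde f_{T_k}^{(N)})\le p\varepsilon^2\Gamma^2\beta_k^2\,\frac{2\Gamma^2d}n\le\frac{19K^6\Gamma^4}{n^2}\le19n^{-8/5}\le n^{-3/2}.$$

**Case 3.** Here $K$ may be exponentially large in $n$, so we use a construction that works for every training sample. Let $s_j=\frac14\sqrt{1-j/K}$. Level $j$ consists of $t_j+s_j$ and $t_j-s_j$, each repeated $n^{K^2-j^2}$ times. The dictionary has size at most $n^{K^2}\le M$.

Under $P_k$ we have $Y=t_k(X)$, and $|t_j-t_k|$ takes only the values $0$ and $1/2$. Since $s_j\le1/4$, a function of level $j$ has loss at least $s_j^2$ at every observation, with equality when $j=k$.

Take $\beta_k=32kK\log n$, so that $T_k=N/\beta_k\ge n/(64K^2\log n)\ge A$. The weight of level $j$, divided by that of level $k$, is at most
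$$n^{k^2-j^2}e^{-\beta_k(s_j^2-s_k^2)}=n^{-(j-k)^2}.$$
The levels other than $k$ thus have total weight at most $2/(n-1)$. Level $k$ averages exactly to $t_k$, and every function of the dictionary is within $3/4$ of $t_k$. Hence $\|\tilde f_{T_k}^{(N)}-t_k\|_\infty\le2/n$, and the excess risk is at most $4/n^2\le n^{-3/2}$. □

### 4.8. Proof of Theorem 3.2

Suppose that $t_k$ and $t_l$ differ at one point. In the noiseless family, the total variation distance between $P_k^{\otimes n}$ and $P_l^{\otimes n}$ is at most $np/d=1/2$. In the noisy family, their Kullback–Leibler divergence is
$$\frac{np}d\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{32},$$
so Pinsker's inequality gives the same bound.

We follow Assouad's argument [16]. Pair the laws along each coordinate and use $(z-\varepsilon)^2+(z+\varepsilon)^2\ge2\varepsilon^2$. Each of the $d$ points contributes at least $p\varepsilon^2/(2d)$ to the average excess risk. Every estimator therefore satisfies
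$$\frac1K\sum_k\mathbb E_k\mathcal E(\bar f)\ge\frac{p\varepsilon^2}2=\frac d{64n}.$$
It remains to choose $K$ in Lemma 3.1. Given $x\ge2$, we take the largest power of two $K\le x$, so that $d\ge(\log x)/2$.

**Part 2.** Suppose first that $\ell_0\ge4\log\log n$, and take $x=e^{\ell_0/4}$. Then $d\le n$, and for $n\ge n_0$,
$$K^2\log n\le e^{3\ell_0/4}\le e^{\ell_0}/64\le\min\{\log M,\,n/(64A)\}.$$
So Case 3 applies, with $d\ge\ell_0/8$.

Otherwise $\ell_0=\log\log(8M)<4\log\log n$. Take $x=\sqrt{\log M}/3$. For $n,M\ge n_0$ we have $2\le x\le\log^2n\le n^{1/25}$ and $\log x\ge c\,\ell_0$. So Case 2 applies.

**Part 1.** If $M>n$, then $\ell\le\ell_0+\log2\le2\ell_0$, and Part 2 gives the result.

If $4\le M\le n$, then $\ell\le\min\{\log M,\log(2\log n)\}$. Take $x=\min\{M/2,\sqrt{\log n}/13\}$. Then $x\ge2$ and $\log x\ge c\,\ell$, and Case 1 applies. □
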